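Claude

*Autonomous unpublished manuscript*

UDC 519.21

# STOCHASTIC APPROXIMATION AT A CRITICAL ROOT: THE FOURTH-ROOT RATE AND THE RADIAL ORNSTEIN–UHLENBECK PROCESS

We study a one-dimensional continuous stochastic approximation procedure which controls a Markov environment having no stationary distribution. The environment is a Markov additive process with smooth bounded characteristics, a uniformly ergodic phase and nondegenerate variance. The root is a simple zero of its mean drift. The regression function is bounded and tends exponentially fast, at the two ends of the environment, to limits whose means have restoring signs. Under two global sign conditions the procedure with gain $a/t$ converges with probability one for every $a>0$. Its error has order $t^{-1/4}$, and the normed error has a limit density proportional to $\operatorname{erfc}(\kappa v^2)$. The procedure oscillates about the root, and the normed energy of the oscillation converges to the radial Ornstein–Uhlenbeck process of dimension $3/2$. We also obtain the exact law of the iterated logarithm. No smooth nonincreasing Robbins–Monro gain improves the almost sure exponent $1/4$, whereas the time average of the trajectory has error $O(t^{-1/2})$ in probability.

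Key words: stochastic approximation procedure, controlled Markov process, loss of ergodicity, radial Ornstein–Uhlenbeck process, law of the iterated logarithm.

## 1. Introduction

The classical rate of stochastic approximation is $t^{-1/2}$, and the classical limit is the Ornstein–Uhlenbeck process [11]. Chabanyuk, Khimka and Chernovol [4] obtain this limit for a regression function switched by a uniformly ergodic Markov process, using the singular perturbation method of [9]. Central limit theorems are also known when the environment depends on the current estimate [1, 3, 6]. All these results use a stationary distribution of the environment at the root. Non-Gaussian limits with Markov noise appear in [18], where they are caused by flatness of the averaged regression.

In a natural class of problems there is no stationary distribution, because the root is a critical value of the environment itself. A price is lowered when there is a surplus in stock and raised when there is a backlog. A growth parameter is lowered when a population is large and raised when it is small. The stock, or the logarithm of the population, escapes to $+\infty$ on one side of the root and to $-\infty$ on the other. At the root it behaves like a centred random walk.

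The theorems above do not apply to such problems. The differential inclusion of [2] does not decide convergence either, since after compactification both ends are invariant for every value of the parameter. Deterministic tuning to a stability threshold was studied in [10]. We know of no earlier limit theorem for stochastic approximation in this situation.

We find the rate and the limit law for a scalar procedure with saturating regression function in a Markov additive environment. The averaged equation gives the wrong picture: it reaches the root in finite time, while the procedure and its environment form a noisy oscillator.

Averaging the energy of an oscillator goes back to Khasminskii [8]; see also [7]. In our problem the force jumps at the origin on the scale of the oscillation, and a thin layer about the origin contributes a third of the dimension $3/2$. We treat this layer by an explicit corrector, which also gives global convergence. The angle of the oscillation is randomized by shear, a mechanism familiar from [14].

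Section 2 describes the model and Section 3 states the theorems. Section 4 establishes the properties of the normed procedure and deduces the theorems from them.

## 2. Problem formulation

The state of the environment is $x=(y,z)$. The *phase* $y$ belongs to a standard Borel space and the *level* $z$ is real. When the estimate equals $u\in R$, the environment has the generator

$$\mathbf Q_u\varphi(y,z)=G(u,y)\varphi'_z(y,z)+\int q(u,y;dy',dh)\,[\varphi(y',z+h)-\varphi(y,z)].\tag{1}$$

The procedure is

$$\frac{du(t)}{dt}=a_t\,C(u(t),y(t),z(t)),\qquad t\ge t_0>0,\tag{2}$$

with arbitrary nonrandom initial values. The gain $a_t>0$ is always nonincreasing and continuously differentiable, with $\int^\infty a_t\,dt=\infty$ and $\int^\infty a_t^2\,dt<\infty$. The space-time generator of the joint process is $\mathbf L=\partial_t+a_tC\partial_u+\mathbf Q_u$, and $\mathcal F_t$ is its filtration.

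We assume throughout:

**A1.** The kernel $q$ is carried by a bounded set of jumps $h$. The function $G$ and the kernel $q$ are twice continuously differentiable in $u$ and bounded together with these derivatives. The norms are the supremum over $y$ of the absolute value and of the total variation, respectively.

**A2.** The restriction $\hat{\mathbf Q}_u$ of (1) to functions of $y$ has a stationary distribution $\pi_u$, and $\|e^{t\hat{\mathbf Q}_u}(y,\cdot)-\pi_u\|_{TV}\le Ke^{-t/K}$ for all $u,y,t$.

**A3.** The function $C$ is bounded and Lipschitz in $(u,z)$, uniformly in $y$. There are functions $C_\pm(u,y)$, as regular as $G$, such that $|C(u,y,z)-C_\pm(u,y)|\le Ke^{-|z|/K}$ for $\pm z\ge0$.

Let $\Pi_u$ be the projector defined by $\pi_u$. Let $\mathbf R_u=\int_0^\infty(e^{t\hat{\mathbf Q}_u}-\Pi_u)\,dt$, so that $\hat{\mathbf Q}_u\mathbf R_u=\Pi_u-\mathrm I$. Both operators have two bounded derivatives in $u$, by the identities $\Pi'=\Pi\hat{\mathbf Q}'\mathbf R$ and $\mathbf R'=\mathbf R\hat{\mathbf Q}'\mathbf R-\Pi\hat{\mathbf Q}'\mathbf R^2$. Put $f=G+\int h\,q$ and

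$$\begin{gathered}
m(u)=\pi_uf,\qquad \chi_1=\mathbf R_uf,\qquad \bar C_\pm(u)=\pi_uC_\pm,\\
\Gamma(u,y)=\int q(u,y;dy',dh)\,[h+\chi_1(u,y')-\chi_1(u,y)]^2,\qquad \rho^2(u)=\pi_u\Gamma .
\end{gathered}\tag{3}$$

Thus $m(u)$ and $\rho^2(u)$ are the drift and the asymptotic variance of the level. We place the root at zero and assume, again throughout:

**D1.** $\inf_u\rho^2(u)>0$. We write $\rho_0=\rho(0)$.

**D2.** $m(0)=0$, $\ \mu=m'(0)>0$, $\ c_+=-\bar C_+(0)>0$, $\ c_-=\bar C_-(0)>0$.

*Remark 2.1.* For a small frozen $u\neq0$, the time average of $C$ is $\bar C_+(u)<0$ if $u>0$ and $\bar C_-(u)>0$ if $u<0$. So the averaged regression changes sign at the critical value. Only the phase is ergodic, and the environment $x$ is not.

Let $S(z)=c_+$ for $z\ge0$ and $S(z)=-c_-$ for $z<0$, and put $U_0(z)=zS(z)$. For the gain $a_t=a/t$ we define the normed procedure, level and energy by

$$v(t)=t^{1/4}u(t),\quad r(t)=t^{-1/2}z(t),\quad \zeta(t)=\Phi(v(t),r(t)),\qquad \Phi(v,r)=\frac{\mu v^2}{2}+aU_0(r).\tag{4}$$

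The constants of the limit are

$$c=-\frac{c_-\bar C_+'(0)+c_+\bar C_-'(0)}{c_++c_-},\qquad b=\frac{1+4ac}{6},\qquad \sigma^2=a^2\rho_0^2c_+c_- .$$

## 3. Convergence rate and limit distribution

**Theorem 1** (Convergence). *Let $a_t=a/t$, $a>0$, and suppose that*

**C1.** $\inf_{|u|\ge\delta}m(u)\operatorname{sign}u>0$ *for every* $\delta>0$;

**C2.** $u\,[\bar C_\pm(u)-\bar C_\pm(0)]\le0$ *for all $u$ and both signs.*

*Then $u(t)\to0$ with probability one.*

**Theorem 2** (Limit law). *Let $a_t=a/t$, let the event $\Omega_0=\{u(t)\to0\}$ have positive probability, and suppose that*

**D3.** $b>0$.

*Put $\kappa=\mu\sqrt b/(2\sigma)$. The following statements hold under $\mathsf P_0=\mathsf P(\,\cdot\mid\Omega_0)$.*

*(i) As $T\to\infty$, the processes $\zeta(Te^s)$ converge weakly on every finite interval to the stationary radial Ornstein–Uhlenbeck process $\zeta_0\ge0$ of dimension $3/2$. It is given by*

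$$d\zeta_0^2=\left(\tfrac32\sigma^2-2b\zeta_0^2\right)ds+2\sigma\zeta_0\,dB,\tag{5}$$

*where $B$ is a Brownian motion.*

*(ii) As $t\to\infty$, the pair $(v(t),r(t))$ converges weakly to the law with density proportional to $\exp(-b\Phi^2/\sigma^2)$. In particular, the limit law of $t^{1/4}u(t)$ has the density*

$$\frac{\sqrt{\pi\kappa}}{2\,\Gamma(3/4)}\operatorname{erfc}(\kappa v^2),\tag{6}$$

*where $\Gamma(3/4)$ is the value of Euler's function.*

*(iii) With probability one,*

$$\limsup_{t\to\infty}\left(\frac{t}{\log\log t}\right)^{1/4}|u(t)|=\kappa^{-1/2}.\tag{7}$$

*(iv) The time average $t^{-1}\int_{t_0}^tu(s)\,ds$ is $O(t^{-1/2})$ in probability.*

**Theorem 3** (Optimality of the exponent). *For every gain allowed in Section 2 and every $\alpha>1/4$, we have $\limsup_{t\to\infty}t^\alpha|u(t)|=\infty$ with probability one.*

*Remark 3.1.* Condition C2 gives $c\ge0$. Hence under C1 and C2 the conclusions of Theorem 2 hold without conditioning and for every $a>0$. The theorem of [4], in contrast, needs a sufficiently large gain. By (iv), the averaging of [12] improves the exponent of the rate here, and not only its constant.

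*Remark 3.2.* Let a stock $z\in\mathbb Z$ rise and fall by one at rates $\lambda_+(u)$ and $\lambda_-(u)$, and let $C=-\operatorname{sign}z$ on $\mathbb Z$. Then $m=\lambda_+-\lambda_-$, $\sigma^2=2a^2\lambda_+(0)$ and $b=1/6$, and C2 holds automatically.

As a second example, let $y(t)$ be the switching process of [4], let $dz/dt=G(u,y)$ and let $C=-\tanh z$. The procedure then seeks the stability threshold of the linear random evolution $e^{z(t)}$, and again $b=1/6$.

## 4. Properties of the normed procedure

For a function $F$ of time and state, $\Delta F$ denotes its increment at a jump, and $\mathbf\Gamma[F]=\int(\Delta F)^2q$. We call $F-\int\mathbf LF\,dt$ the *martingale of $F$*. It is the compensated sum of the jumps and has characteristic $\int\mathbf\Gamma[F]\,dt$. Also $\mathbf LF^2=2F\mathbf LF+\mathbf\Gamma[F]$. For locally Lipschitz $F$, the differential part of $\mathbf L$ means the derivative along the motion.

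Time is taken large. The constants $K$ and those in $O(\cdot)$ do not depend on time or state. They do not depend on the parameter $\ell$ below unless $\ell$ is declared fixed.

We first average out the phase. Put $\chi_2=\mathbf R_u\Gamma$ and

$$\chi_3=\tfrac12(1+\tanh z)\mathbf R_uC_++\tfrac12(1-\tanh z)\mathbf R_uC_-,\qquad Z=z+\chi_1,\qquad w=u+a_t\chi_3 .$$

The functions $\chi_i$ are bounded, $|\Delta Z|\le K$, $|\Delta w|\le Ka_t$ and $\mathbf\Gamma[Z]=\Gamma$. Let $N$ be the martingale of $Z$. From now on $m=m(w)$, $S=S(Z)$ and $D=\bar C_\pm(0)-\bar C_\pm(w)$, where the sign is that of $S$.

**Lemma 4.** *With $e(Z)=e^{-|Z|/K_0}$ for a suitable $K_0$,*

$$\mathbf LZ=m+O(a_t),\qquad \mathbf Lw=a_t(C+\mathbf L\chi_3)+O(|a_t'|),\tag{8}$$

$$C+\mathbf L\chi_3=-S-D+O(e(Z)+a_t).\tag{9}$$

*For a smooth function $F(Z)$, the perturbed function $F^\sharp=F+\frac12\chi_2F''$ satisfies*

$$\mathbf LF^\sharp=mF'+\tfrac12\rho^2(w)F''+O\Big(\sup_{|h|\le K}|F'''(Z+h)|+a_t|F'|+a_t|F''|\Big).\tag{10}$$

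*Proof.* We have $\mathbf Q_uZ=m(u)$, $\dot u=O(a_t)$ and $w-u=O(a_t)$. This gives (8).

In $\mathbf L\chi_3$, the motion of $z$ contributes $O(e^{-2|z|})$ and the motion of $u$ contributes $O(a_t)$. The rest follows from $\hat{\mathbf Q}_u\mathbf R_uC_\pm=\bar C_\pm-C_\pm$, and A3 gives (9).

Up to terms bounded by the third derivative, $\mathbf LF=F'\mathbf LZ+\frac12\Gamma F''$ and $\mathbf L(\chi_2F'')=F''\mathbf L\chi_2$. Since $\mathbf L\chi_2=\rho^2(w)-\Gamma+O(a_t)$, we obtain (10). □

For a large parameter $\ell$, let $U$ be the convolution of $U_0$ with the density $(2\ell)^{-1}\cosh^{-2}(Z/\ell)$. Then $U''$ is $c_++c_-$ times this density, and

$$\begin{gathered}
K^{-1}(\ell+|Z|)\le U^\sharp=U_0+O(\ell),\qquad |U'|+\ell U''\le K,\qquad |U'''|\le 2U''/\ell,\\
|U'-S|+e(Z)\le K\ell U'',\qquad U'^2+\ell U''\ge K^{-1},\qquad U^\sharp U''\le K .
\end{gathered}\tag{11}$$

Define the energy $H=W+V$, where $W=\int_0^wm(u)\,du$ and $V=a_tU^\sharp$.

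**Lemma 5.** *We have*

$$\mathbf LH=\frac{a_t'}{a_t}V-a_tmD+a_tU''\left[\tfrac12\rho^2(w)+O(\ell^{-1}+\ell|m|)\right]+O(a_t^2+|a_t'|),\tag{12}$$

$$\Delta H=a_t\left[U'\Delta Z+O(|m|+U''+a_t)\right].\tag{13}$$

*Let $a_t=a/t$. There are constants $\alpha_1,\alpha_2$ such that, for small $|w|$ and $H\le1$, the function $\tilde H=H+\alpha_1wZ/t+\alpha_2w^3$ equals $H(1+O(|w|))$ and satisfies*

$$\mathbf L\tilde H=-\Big(b+\frac12\Big)\frac{\tilde H}{t}+\frac atU''\Big[\frac{\rho_0^2}{2}+O(\ell^{-1}+\ell|w|)\Big]+O\Big(\frac{|w|H}{t}+\frac{\ell}{t^2}\Big).\tag{14}$$

*Moreover, $\Delta\tilde H=\Delta H+O((|w|+H)/t)$.*

*Proof.* Add $\mathbf LW=m\mathbf Lw+O(a_t^2)$ to the expression for $\mathbf LV$ given by (10). The leading terms combine into $a_tm(U'-S)$, which is estimated by (11). This proves (12). Formula (13) follows from Taylor's formula.

By the definition of $c$, there is a constant $c_1$ with $D=(c+c_1S)w+O(w^2)$. Hence $mD=2cW+\mu c_1Sw^2+O(|w|^3)$. Lemma 4 gives

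$$\mathbf L\frac{wZ}{t}=\frac{2W-V}{t}+O\Big(\frac{|w|H}{t}+\frac{\ell}{t^2}\Big),\qquad 
\mathbf Lw^3=-\frac{3aSw^2}{t}+O\Big(\frac{|w|^3+w^2\ell U''}{t}+\frac1{t^2}\Big).$$

Take $\alpha_1=(2ac-1)/3$ and $\alpha_2=-\mu c_1/3$. The terms in $Sw^2$ cancel. Both $W/t$ and $V/t$ receive the coefficient $-\frac23(1+ac)=-(b+\frac12)$. The remaining claims follow from $(1+|Z|)/t\le KV$ and $w^2\le KW$. □

In Lemmas 6–9 the gain is $a/t$. The term with $U''$ in (14) is concentrated near $Z=0$, and we now compute its effect. For $\eta>0$ put

$$\psi=m\int_0^\infty e^{-\xi}U'\Big(Z-\frac{\xi}{\eta m}\Big)d\xi,\qquad g=\int_0^\infty e^{-\xi}U''\Big(Z-\frac{\xi}{\eta m}\Big)d\xi,\qquad \Psi=\psi+\tfrac12\chi_2\psi_{ZZ},$$

with $\psi=g=0$ when $m=0$.

**Lemma 6.** *For $0<\eta\le2/\rho_0^2$ we have $|\Psi|+g\le K|m|$ and*

$$\mathbf L\Psi=m^2g+\frac\eta2\rho^2(w)m^2(U''-g)+O\Big(\frac{\eta}{\ell}m^2U''+\eta^2|m|^3(U''+g)\Big)+\mathcal E,\tag{15}$$

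*with constants independent of $\eta$. Here $|\mathcal E|\le K/t$, and for $m\ne0$*

$$\mathcal E=\psi_w\mathbf Lw+O\Big(\frac{|m|}{t}+\frac{1}{t^2|m|}\Big).\tag{16}$$

*For $\eta=2/\rho_0^2$, uniformly in large $\ell$ and $T$,*

$$\mathsf E\int_T^{2T}m^2(U''+g)\,dt\le K.\tag{17}$$

*Proof.* Integration by parts in $\xi$ gives

$$\psi_Z=mg=\eta m(mU'-\psi),\qquad \psi_{ZZ}=\eta m^2(U''-g),\qquad \psi_{ZZZ}=\eta m^2U'''-\eta^2m^3(U''-g),$$

$$\psi_w=m'(w)\int_0^\infty(2-\xi)e^{-\xi}U'\Big(Z-\frac{\xi}{\eta m}\Big)d\xi .\tag{18}$$

Therefore $|\Psi|+g\le K|m|$, $|\psi_w|\le K$ and $|\psi_{Zw}|+|\psi_{ZZw}|\le K|m|$. One more integration by parts gives $|\psi_{ww}|\le K/|m|$. By (11), a bounded shift of $Z$ changes $U''$ and $g$ by at most a bounded factor.

Apply (10) to $\psi$ with $w$ frozen. This yields (15), if $\mathcal E$ collects the last two error terms of (10) and the effect of the motion of $w$. The velocity and the jumps of $w$ are $O(1/t)$, so $|\mathcal E|\le K/t$. Formula (16) follows from Taylor's formula when $t|m|$ is large. Otherwise it follows from the bound $|\mathcal E|\le K/t$.

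By D1 we can choose $\eta=\eta_0$ so small that, for all large $\ell$, (15) gives

$$\mathbf L\Psi\ge K^{-1}m^2(U''+g)-K/t .$$

Since $\Psi$ is bounded, (17) follows for $\eta_0$. Comparing the exponential densities gives $g_\eta\le(\eta/\eta_0)g_{\eta_0}$ for $\eta\ge\eta_0$, which completes the proof. □

In Lemmas 7–9 we assume the hypotheses of Theorem 2.

**Lemma 7.** *Under $\mathsf P_0$ the variables $\sup_{[T,2T]}\zeta$ and $T^{-1/2}\int_{t_0}^Tu^2dt$ are bounded in probability. Almost surely on $\Omega_0$, $\zeta(t)\le\log t$ for all large $t$.*

*Proof.* Fix $\ell$. Choose $\delta>0$ small, and let $\tau_1$ be the first time after $T_0$ at which $|w|>\delta$ or $H>1$. On $\Omega_0$ we have $Z/t\to0$, by (8) and $N(t)/t\to0$, and so $H\to0$. Thus $\mathsf P_0(\tau_1=\infty)\to1$ as $T_0\to\infty$.

Before $\tau_1$ we have $HU''\le Km^2U''+K/t$. Lemma 5 and D3 therefore give

$$\mathbf L\tilde H^2\le-\frac{1+b}{t}\tilde H^2+\frac Ktm^2U''+\frac K{t^2}.$$

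Apply Dynkin's formula to $t^{1+b}\tilde H^2$ and sum (17) over dyadic intervals. This gives $\mathsf E[t\tilde H^2;\,t<\tau_1]\le K(T_0)$.

The drift of the nonnegative process $t\tilde H^2$ is at most $K(m^2U''+1/t)$. By (17) and the maximal inequality,

$$\mathsf P\Big(\sup_{T\le t\le2T,\ t<\tau_1}t\tilde H^2>\lambda\Big)\le K(T_0)/\lambda .$$

Before $\tau_1$ we also have $\mu\sqrt t\,u^2/2\le\zeta\le K\sqrt t\,\tilde H$. The first two claims follow. The last follows from the Borel–Cantelli lemma with $T=2^k$ and $\lambda$ a small multiple of $k^2$. □

Let $\tau$ be the first time after a large $T_0$ at which $\zeta(t)>\log t$. By Lemma 7, $\mathsf P_0(\tau=\infty)\to1$ as $T_0\to\infty$. We write $X_T=\mathcal O(T^\gamma)$ if

$$\mathsf E\sup_{T\le t\le2T,\ t<\tau}|X_T(t)|\le KT^\gamma\log^KT .$$

For every $\varepsilon>0$, such a term is $o(T^{\gamma+\varepsilon})$ in $\mathsf P_0$-probability. Along $T=2^k$ the same holds $\mathsf P_0$-almost surely. Define the martingale

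$$M(t)=a\int_{t_0}^ts^{-1/2}S(Z(s-))\,dN(s).$$

**Lemma 8.** *For large $T$ there are a process $A_T$, nondecreasing before $\tau$, and a process $\beta_T$ with $|\beta_T|\le K$, such that on $[T,2T]$*

$$\zeta(t)-\zeta(T)=-b\int_T^t\zeta\,\frac{ds}{s}+A_T(t)+M(t)-M(T)+\mathcal O(T^{-3/16}),\tag{19}$$

$$\int_T^tS\,\frac{ds}s=\mathcal O(T^{-1/4}),\qquad \langle M\rangle_t-\langle M\rangle_T=\sigma^2\log\frac tT+\mathcal O(T^{-1/4}),\tag{20}$$

$$\int_T^t\zeta\,dA_T=\int_T^t\beta_T\,\frac{ds}{s}+\mathcal O(T^{-1/8}).\tag{21}$$

*For each $\delta>0$, $\beta_T(s)\to\sigma^2/4$ uniformly on the set $\{s<\tau,\ |v(s)|\ge\delta,\ |r(s)|\ge\delta\}$.*

*Proof.* Take $\ell=T^{1/8}$. Before $\tau$, and up to logarithmic factors, $|w|\le T^{-1/4}$, $H\le T^{-1/2}$ and $|\sqrt t\,\tilde H-\zeta|\le T^{-1/4}$. The square bracket in (14) equals $\rho_0^2/2+O(T^{-1/8}\log^KT)$, so it is positive. Let $A_T(t)$ be the integral over $[T,t]$ of $as^{-1/2}U''$ times this bracket. Then

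$$\mathbf L(\sqrt t\,\tilde H)=-b\zeta/t+A_T'(t)+O(T^{-5/4}\log^KT).$$

The martingale of $\sqrt t\,\tilde H$ has jumps $O(T^{-1/2})$, so its characteristic on $[T,2T]$ is bounded. Hence $A_T=\mathcal O(1)$, that is,

$$\int_T^tU''ds=\mathcal O(T^{1/2}).\tag{22}$$

By Lemma 5 and (11), the jumps of this martingale differ from those of $M$ by $O(T^{-1/2}(|w|+H+\ell U''))$. Since $\ell U''\le K$, (22) shows that the difference has characteristic $\mathcal O(T^{-3/8})$. Doob's inequality gives (19).

The first part of (20) follows from Dynkin's formula for $w$, together with (9), (11) and (22). For the second part, start from $d\langle M\rangle=a^2S^2\Gamma\,ds/s$. Interchanging $S$ and $U'$ costs $\mathcal O(T^{-3/8})$. Further,

$$\mathbf L(\chi_2U'^2/t)=(\rho^2(w)-\Gamma)U'^2/t+O(U''/t+t^{-2}),$$

and the corresponding martingale has increments $\mathcal O(T^{-1/2})$. So $\Gamma$ may be replaced by $\rho_0^2$ at a cost $\mathcal O(T^{-1/4})$. It remains to use the identity

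$$S^2=c_+c_-+(c_+-c_-)S.\tag{23}$$

To prove (21), write

$$s^{-1/2}\zeta=\frac{m^2}{2\mu}(1+O(|w|))+O\Big(\frac{1+|Z|}{s}\Big).$$

Splitting at $|Z|=T^{1/4}$ and using (22), we get $\int_T^t(1+|Z|)U''ds/s=\mathcal O(T^{-1/4})$. With (17) this gives

$$\int_T^t\zeta\,dA_T=\frac{a\rho_0^2}{4\mu}\int_T^tm^2U''ds+\mathcal O(T^{-1/8}).$$

Now take $\eta=2/\rho_0^2$ in Lemma 6. That lemma and the derivative formulas in its proof give

$$\mathbf L\Psi=m^2U''+\mathcal E+O\big((\ell^{-1}+|w|)m^2(U''+g)\big),\qquad \mathbf\Gamma[\Psi]\le K|m|^3(U''+g)+Kt^{-2}.$$

By (17), the integrated error and the increments of the martingale of $\Psi$ are $\mathcal O(T^{-1/8})$. Also $|\Psi|\le K|m|$. Thus $\int_T^t m^2U''ds=-\int_T^t\mathcal E\,ds+\mathcal O(T^{-1/8})$. In view of (20), formula (21) holds with

$$\beta_T(s)=-\frac{a\rho_0^2}{4\mu}\,s\,\mathcal E-\frac{a^2\rho_0^2}{4}(c_+-c_-)S .$$

On the set named in the lemma, $|Z|\ge\delta\sqrt T/2$, which is much larger than both $\ell$ and $1/|m|$. There (18) gives $\psi_w=\mu S+o(1)$, and Lemma 4 gives $s\mathbf Lw=-aS+o(1)$. By (16), $s\mathcal E=-a\mu S^2+o(1)$. Now (23) gives $\beta_T=\sigma^2/4+o(1)$. □

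We shall use the martingale central limit theorem [5, Theorem 7.1.4] in the following form. Martingales starting at zero, whose jumps are bounded by constants tending to zero and whose characteristics converge in probability to $\sigma^2s$, converge weakly to $\sigma B$.

The theorem applies under $\mathsf P_0$ to the increments of $M$ after time $T$. Indeed, the measure with density $\mathsf P(\Omega_0\mid\mathcal F_T)/\mathsf P(\Omega_0)$ tends to $\mathsf P_0$ in total variation and preserves the martingale property after $T$. The same is true after any further bounded $\mathcal F_T$-measurable change of density. Hence the limit is independent of the limits of tight $\mathcal F_T$-measurable variables.

Next we define the angle of the oscillation. For $(v,r)\ne(0,0)$ put

$$\Theta(v,r)=\frac{c_+c_-}{2(c_++c_-)S(r)}\Big(1-v\sqrt{\frac{\mu}{2\Phi}}\Big)\pmod 1,\qquad \omega(\Phi)=\frac{ac_+c_-}{2(c_++c_-)}\sqrt{\frac{\mu}{2\Phi}} .$$

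On the line $r=0$, the one-sided values of $\Theta$ agree modulo one, the one-sided derivatives $\Theta_r$ agree, and $\Theta_v=0$. So $\Theta$ has a locally Lipschitz gradient. Direct differentiation gives

$$\mu v\,\Theta_r-aS(r)\,\Theta_v=\omega(\Phi).\tag{24}$$

The pair $(\Phi,\Theta)$ is a system of coordinates on the punctured plane, and (24) shows that $dv\,dr=\omega(\Phi)^{-1}d\Phi\,d\Theta$.

**Lemma 9.** *Let $\varphi$ be continuous with compact support in $(0,\infty)$, and let $j\ne0$ be an integer. Then*

$$\mathsf E_0\,\varphi(\zeta(t))\,e^{2\pi ij\Theta(v(t),r(t))}\to0,\qquad t\to\infty .$$

*Proof.* Fix $\Lambda>0$ and write $t=T+\Lambda T^{5/6}$. The estimates below hold in $\mathsf P_0$-probability. By (20),

$$T^{1/12}\big[M(T+sT^{5/6})-M(T)\big]\Rightarrow\sigma B(s),\qquad 0\le s\le\Lambda .$$

On any subinterval of $[T,t]$ where $\zeta\ge\delta$, formulas (19) and (21) show that the increments of $\zeta$ and $M$ differ by $O(T^{-1/9})$. The jumps of $\zeta$ are $O(T^{-1/2})$. Consequently, if $\zeta(T)$ or $\zeta(t)$ lies in the support of $\varphi$, then uniformly on $[T,t]$

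$$\zeta(s)-\zeta(T)=M(s)-M(T)+O(T^{-1/9})=O(T^{-1/12}).$$

We work on this event. Put $\Theta(s)=\Theta(s^{1/4}w,s^{-1/2}Z)$, lifted to the real line. Modulo one it differs from $\Theta(v(s),r(s))$ by $o(1)$, and its jumps are $O(T^{-1/2})$. Lemma 4 and (24) give

$$\mathbf L\Theta=s^{-3/4}\omega(\zeta)+O(1/s).$$

Here the term $e(Z)$ of (9) is absorbed because $\Theta_v=O(|Z|/\sqrt s)$. Since $t-T=o(T)$, the integrated error and the martingale increments of $\Theta$ are $o(1)$.

We have $\int_T^ts^{-3/4}ds=O(T^{1/12})$. Expanding $\omega$ at $\zeta(T)$ therefore gives

$$\Theta(t)=\Theta_T^*+\omega'(\zeta(T))\,T^{-3/4}\int_T^t[M(s)-M(T)]\,ds+o(1),$$

where $\Theta^*_T$ is $\mathcal F_T$-measurable. The factor multiplying $\omega'(\zeta(T))$ converges to a normal variable of variance $\sigma^2\Lambda^3/3$. It is asymptotically independent of $\zeta(T)$ and of $\Theta_T^*$ modulo one. So the upper limit of the modulus of the expectation is at most

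$$\sup_{\lambda>0}|\varphi(\lambda)|\exp\left(-\tfrac23\pi^2j^2\sigma^2\omega'(\lambda)^2\Lambda^3\right).$$

Since $\omega'$ does not vanish, this tends to zero as $\Lambda\to\infty$. □

**Proof of Theorem 1.** Fix $\ell$. Conditions C1, C2 and D2 give $mD\ge0$, $\ 0\le W\le Kwm$ and $W\le K(1+|w|)m^2$. Also $W\to\infty$ as $|w|\to\infty$. Since $C$ is bounded, $|w|\le K\log t$. By (11)–(13),

$$\mathbf LH^2\le-\frac2tHV+\frac{K\log t}{t}m^2U''+\frac K{t^2}(1+H^2).$$

By (17), the integral of the middle term has finite expectation. Multiply $H^2$ by $e^{K/t}$ and apply the convergence theorem for nonnegative supermartingales, as in [15]. We find that almost surely $H$ has a finite limit $H_\infty$ and $\int^\infty HV\,dt/t<\infty$. In particular, $w$ and $Z/t$ are bounded.

On the event $H_\infty>0$ we then have $\int^\infty V\,dt/t<\infty$. Lemma 4 gives

$$\mathbf L\frac{wZ}t=\frac{wm}{t}+O\Big((1+|w|)\Big(\frac Vt+\frac1{t^2}\Big)\Big).$$

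Along almost every path, $wZ/t$ is bounded and $\mathbf\Gamma[wZ/t]=O(t^{-2})$, so its martingale converges. Hence $\int^\infty wm\,dt/t<\infty$, and therefore $\int^\infty H\,dt/t<\infty$. This contradicts $H_\infty>0$. Thus $H\to0$ and $u\to0$. □

**Proof of Theorem 2.** (i) Finite intervals of $s$ are covered by finitely many applications of Lemma 8. By (20), $M(Te^s)-M(T)\Rightarrow\sigma B(s)$.

On an interval $[t',t]\subset[T,2T]$ where $\zeta\ge\delta$, formula (21) bounds the increment of $A_T$ by $K\delta^{-1}\log(t/t')+o(1)$. Together with (19) and Lemma 7, this controls the modulus of continuity of $\max(\zeta,\delta)$ for every $\delta>0$. So the processes $\zeta(Te^s)$ are tight and their limits are continuous. Every joint limit satisfies

$$\zeta_0(s)=\zeta_0(0)-b\int_0^s\zeta_0\,ds'+A(s)+\sigma B(s),$$

where $A$ is continuous and nondecreasing. The prelimit martingales are bounded in $L^2$, so $B$ is a Brownian motion in the joint filtration.

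The semimartingale $\zeta_0$ has quadratic variation $\sigma^2s$. By the occupation times formula [13, Chapter VI], it spends zero time at zero. Hence, along the convergent subsequence, the mean time that $\zeta(Te^s)$ spends outside $(1/n,n)$ is asymptotically small for large $n$.

Inside this range the angle is asymptotically uniform, by Lemma 9. So the mean time during which $\min(|v|,|r|)<\delta$ is asymptotically small for small $\delta$. Since $\beta_T$ is bounded, we may pass to the limit in (21):

$$\int_0^s\zeta_0\,dA=\sigma^2s/4 .$$

Itô's formula for $\zeta_0^2$ now gives (5).

Equation (5) has a unique solution in law, which is a scaled and time-changed squared Bessel process of dimension $3/2$ [13, Chapter XI]. Since $b>0$, it converges in law to the gamma distribution with shape $3/4$ and rate $b/\sigma^2$, uniformly over bounded initial values. A diagonal subsequence gives a limit defined for all real $s$, and its marginals are tight by Lemma 7. Letting the initial time tend to $-\infty$ shows that this limit is stationary.

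(ii) By (i), $\zeta(t)$ has a limit density proportional to $\lambda^{1/2}e^{-b\lambda^2/\sigma^2}$, $\lambda>0$. By Lemma 9, the angle is asymptotically uniform and independent of $\zeta(t)$. Since $dv\,dr$ is proportional to $\Phi^{1/2}d\Phi\,d\Theta$, the joint limit density is proportional to $\exp(-b\Phi^2/\sigma^2)$.

Integration over $r$ gives a multiple of $\operatorname{erfc}(\kappa v^2)$. The integral of this function over the real line is $2\Gamma(3/4)/\sqrt{\pi\kappa}$, which proves (6).

(iii) Put $I(t)=\int_{t_0}^ts^b\,dM(s)$. By (20), $\langle I\rangle_t\sim\sigma^2t^{2b}/(2b)$ almost surely on $\{\tau=\infty\}$.

We use the following case of [17, Theorem 4.4]. Let martingale differences $X_n$ have accumulated conditional variances $B_n\to\infty$. Suppose that $\sum B_n^{-2+\varepsilon}\mathsf E(X_n^4\mid\mathcal F_{n-1})<\infty$ almost surely for some $\varepsilon\in(0,1)$. Then, on an extended space, their partial sums differ from a Brownian motion at time $B_n$ by $o(\sqrt{B_n})$ almost surely.

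Apply this to $I$ at integer times, continuing $M$ after $\tau$ by an independent Gaussian martingale with characteristic $\sigma^2dt/t$. The conditional fourth moments are $O(n^{4b-2})$, so the condition holds when $2b\varepsilon<1$. The oscillations between integer times are negligible.

Put $\phi(t)=\sigma t^b\sqrt{b^{-1}\log\log t}$. Strassen's functional law of the iterated logarithm [16] gives, almost surely on $\Omega_0$,

$$\limsup_{t\to\infty}\frac{I(t)}{\phi(t)}=\limsup_{t\to\infty}\ \sup_{t'\le t}\frac{I(t)-I(t')}{\phi(t)}=1 .\tag{25}$$

It also shows that the oscillation of $I$ on $[t,t+t^{5/6}]$ is $o(\phi(t))$.

Join the processes $A_{2^k}$ into one process $A$, which is eventually nondecreasing. The errors in (19) are almost surely summable over $k$. Variation of constants gives, for large $t'\le t$,

$$\zeta(t)=(t'/t)^b\zeta(t')+t^{-b}\int_{t'}^ts^b\,dA+t^{-b}[I(t)-I(t')]+O(1).\tag{26}$$

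Let $t'$ be the last time before $t$ at which $\zeta\le1$, or a fixed large time if that is later. By (21), the first two terms of (26) are $O(1)$. Since $\mu v^2/2\le\zeta$, formula (25) gives the upper bound in (7).

With $t'$ fixed, (26) gives $\zeta(t)\ge t^{-b}I(t)-O(1)$. By (20), the integral of $S/s$ over $[t,t+t^{5/6}]$ is almost surely $O(t^{-1/5})$. If $S$ were constant there, the integral would have order $t^{-1/6}$. So $Z$ changes sign in this interval for all large $t$, and at that moment $\zeta=\mu v^2/2+o(1)$. Choosing $t\to\infty$ with $I(t)\sim\phi(t)$ gives the lower bound in (7).

(iv) By (8),

$$\mu\int_{t_0}^tu\,ds=Z(t)-N(t)+O\Big(\int_{t_0}^tu^2ds+\log t\Big).$$

Each term on the right is $O(\sqrt t)$ in probability, by Lemma 7 and the bound $\langle N\rangle_t\le Kt$. □

**Proof of Theorem 3.** It suffices to show that, for $1/4<\alpha<1/2$ and any $T_0$, the event

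$$\Omega_1=\{|u(t)|\le t^{-\alpha}\text{ for all }t\ge T_0\}$$

is null. Take $0<\varepsilon<\alpha-1/4$. Since $\int^\infty a_t\,dt=\infty$, there are arbitrarily large $T$ with $a_{3T}\ge T^{-1-\varepsilon}$. Let $T\to\infty$ through these values. Monotonicity and square integrability give $a_t=o(t^{-1/2})$. Fix a large $\ell$ and put $J=H/a_t$.

We first show that $\sup_{[T,2T]}J=o(\sqrt T)$ in probability on $\Omega_1$. Put $d=T^{1-\alpha+2\varepsilon}$, so that $\sqrt T=o(d)$ and $d=o(T)$. For $t\in[T,2T]$, integration by parts gives

$$\int_t^{t+d}C\,ds=\int_t^{t+d}\frac{du(s)}{a_s}=O(T^{1-\alpha+\varepsilon})=o(d).$$

The integrals of $\mathbf L\chi_3$ over these intervals are uniformly $O(\sqrt T)$ in probability. By (9), with probability tending to one, every such interval therefore contains a time at which $|Z|\le K$.

The largest oscillation of $N$ over these intervals is $o(\sqrt T)$ in probability, since its fourth moment is $O(Td)$. By (8),

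$$\sup_{[T,2T]}|Z|\le KdT^{-\alpha}+o(\sqrt T)=o(\sqrt T).$$

Also $W/a_t\le KT^{1-2\alpha+\varepsilon}=o(\sqrt T)$. This proves the claim about $J$.

Next we show that $J$ is unlikely to stay so small. While $|u|\le T^{-\alpha}$, formulas (11)–(13) give $J\ge\ell/K$ and

$$\mathbf LJ\ge\frac{U''}K-K\Big(w^2+a_t+\frac{|a_t'|}{a_t}\Big),\qquad \mathbf\Gamma[J]+\mathbf L(\chi_2U'^2)=\rho_0^2U'^2+O(U'')+o(1).$$

For $T$ large in terms of $\ell$, these constants do not depend on $\ell$. Since $U'^2+\ell U''\ge K^{-1}$ and $\ell$ is large,

$$\mathbf L(J^2+\chi_2U'^2)\ge K^{-1}-KJ\Big(T^{-2\alpha}+a_t+\frac{|a_t'|}{a_t}\Big).$$

The integral of the last bracket over $[T,2T]$ is $o(\sqrt T)$.

Let $\tau_2$ be the first time after $T$ at which $|u|>T^{-\alpha}$ or $J>\delta\sqrt T$. The jumps of $J$ are bounded, so Dynkin's formula gives

$$\mathsf E\,[\min(\tau_2,2T)-T]\le K\delta^2T+o(T).$$

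Thus $\mathsf P(\tau_2\ge2T)\le K\delta^2+o(1)$. By the first part of the proof, $\mathsf P(\Omega_1)\le\mathsf P(\tau_2\ge2T)+o(1)$. Since $\delta$ is arbitrary, $\mathsf P(\Omega_1)=0$. □

## 5. Conclusion

Under A1–A3, D1, D2, C1 and C2, the procedure with gain $a/t$ finds the critical parameter of an environment that has no stationary distribution. The rate is $t^{-1/4}$, the limit density is (6), and the Ornstein–Uhlenbeck process appears in radial form as the limit of the energy. No gain of the class considered gives a better almost sure exponent, but averaging the trajectory restores the order $t^{-1/2}$ in probability.

The proofs use that the parameter is scalar, that the environment is invariant under shifts of the level, and that the regression function saturates. Unbounded regression functions, summable gains and vector parameters are not covered.
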